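# Linearly many independent solutions imply superpolynomially many

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a set of solutions of an NP instance *independent* against a circuit if the circuit, given all but one of them, cannot find a solution that it was not given. Assuming that $PH$ does not collapse, Ranjan, Chari and Rohatgi obtained formulas of length $n$ with $n^{1-\epsilon}$ independent satisfying assignments. They asked whether a superpolynomial number, or at least a linear number, is possible. They also asked whether some NP-optimization problem needs superpolynomially many counterexamples.

We show that, against polynomial-size circuits, a positive answer to the linear question gives a positive answer to the other two. Suppose that for some $\epsilon>0$, some NP relation has $\epsilon n$ independent solutions on $n$-bit instances, infinitely often against each circuit family. Then SAT has $n^c$ independent solutions for every $c$, and $LEXMAXSAT$ has no protocol with polynomially many counterexamples, even a probabilistic one. Both implications relativize, and for relativizing proofs the linear threshold is exact. For every $k(n)=o(n)$ there is an oracle relative to which an NP relation has $k(n)$ independent solutions, while every NP-optimization problem can be solved with $n^{1+\eta}$ counterexamples for every $\eta>0$.

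## 1 Introduction

An algorithm for an optimization problem often starts out with some solutions in hand. The counterexample model of Krajíček, Pudlák and Sgall [KPS90] measures how much these help. A polynomial time student proposes solutions, and an all-powerful but uncooperative teacher answers each non-optimal proposal with a better one. The cost of a computation is the number of such answers. Lower bounds in this model have consequences in logic: a superpolynomial bound for any NP-optimization problem separates the theories $S^1_2$ and $T^1_2$ [Kra92, Pud92].

Ranjan, Chari and Rohatgi [RCR90] proved that finding the lexicographically largest satisfying assignment of a formula of length $n$ takes $n^{1-\epsilon}$ counterexamples, unless $PH$ collapses. Their hard formulas have $n^{1-\epsilon}$ satisfying assignments, none of which can be computed from the others. Each assignment comes from a separate hard instance written into the formula, so the method stops short of the input length. The round hierarchies of [KPS90], and their recent extension by Ježil and Tsintsilidas [JT26], also concern sublinear numbers of rounds. Three questions are left open in [RCR90]:

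1. Can there be linearly many independent satisfying assignments?
2. Can there be superpolynomially many?
3. Does some NP-optimization problem need superpolynomially many counterexamples?

If one-way functions secure against circuits exist, all three have positive answers for a simple reason. Strongly unforgeable signatures then exist [Rom90, Gol04], and the signed messages under one verification key are independent solutions. Without cryptography, the first question looks like a small step beyond $n^{1-\epsilon}$, and the other two look much harder.

We prove that this small step already settles all three, provided independence is measured against polynomial-size circuits. Any positive constant in the linear bound suffices, and any NP relation may take the place of SAT. We do not derive the linear bound from the non-collapse of $PH$. Our results locate the point at which an improvement of [RCR90] is forced to become superpolynomial.

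Section 2 gives the definitions. Section 3 proves the central result (Lemma 1), which allows a choice among the solutions of one hard instance to specify two further hard instances. In Section 4 we arrange such instances in a tree and obtain superpolynomially many independent assignments. Section 5 derives the lower bound on counterexamples. Section 6 shows that no relativizing proof can weaken the linear hypothesis to any $o(n)$ bound.

Several ingredients come from earlier work. Revealing a subset of secrets is a standard one-time signature [Lam79, BC92], and trees of one-time signatures go back to [Mer87, NY89]. Those constructions use one-way functions or cryptographic hashing, which our hypothesis does not supply. Lemma 1 takes their place. It combines a greedy argument in the spirit of [Imp95, RCR90] with a pigeonhole argument over running times, as in work on computational depth [AFMV06, Hir21]. We hash instances as in [IL90], and we use the designs of [NW94], which Krajíček [Kra11] applied to student-teacher games. Our oracle has layers of increasing difficulty, like that of [Imp11], and its analysis uses the canonical decision tree associated with the switching lemma [Hås86].

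## 2 Preliminaries

Lengths are measured in bits, $\log$ is to base 2, and $[r]=\{1,\dots,r\}$. The size of a circuit counts its inputs and wires. Two distributions are *$\delta$-close* if their total variation distance is at most $\delta$.

**Definition 1** *An NP relation is a polynomial time predicate $R(x,y)$ together with a polynomial bound $m$ on $|y|$ in terms of $|x|$. We write $R(x)$ for the set of solutions $y$ of $x$, and assume that they are padded to the same length $m=m(|x|)$.*

**Example:** SAT is the relation whose instances are boolean formulas and whose solutions are their satisfying assignments.

**Notation:** A set $Y$ of solutions is always written as a list in increasing lexicographic order. For $I\subseteq[|Y|]$, $Y_I$ is the sublist at the positions in $I$.

**Definition 2** *A circuit or transducer $A$* extends *$(x,S)$ if $A(x,S)\in R(x)\setminus S$. A set $Y\subseteq R(x)$ is* $A$-independent *if $A$ extends none of the pairs $(x,Y\setminus\{y\})$ with $y\in Y$.*

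*A* finder *is a polynomial time transducer with polynomial advice. The relation $R$* has $k(n)$ independent solutions *if, for every finder $D$, infinitely many instances $x$ have a $D$-independent set of size at least $k(|x|)$.*

The proof in [RCR90] turns a successful transducer into an algorithm with advice, so it applies equally to finders. It shows that SAT has $n^{1-\epsilon}$ independent solutions unless $PH$ collapses.

In that construction the independent set is the whole solution set. Definition 2 allows further solutions, but the finder must be unable to produce those as well. The formulas of Section 4 use this freedom, while the relation of Section 6 does not.

### 2.1 Students and teachers

An *NP-optimization problem* is an NP relation with a polynomial time function giving the value of each solution. We adjoin to every instance a default solution, worse than all others, so that the student always has something to propose. $LEXMAXSAT$ is SAT with assignments valued in lexicographic order.

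In each round the student computes for polynomial time and proposes a solution. If it is optimal, the computation ends. Otherwise the teacher returns a better solution of its choice, called a *counterexample*.

**Definition 3 ([KPS90, RCR90])** *A problem is in $\mathcal C[f(n)]$ if some deterministic student needs at most $f(n)$ counterexamples on every instance of length $n$, against every teacher. It is in $\mathcal{PC}[f(n)]$ if some probabilistic student meets this bound with probability at least $1/\mathrm{poly}(n)$, on every instance and against every teacher.*

## 3 Short Names for Hard Instances

Suppose an instance has $s+d$ independent solutions. By choosing which $s$ of them to reveal, the teacher sends a message of $\log\binom{s+d}{d}$ bits. The student cannot alter the message, since every other $s$-element set contains a solution that she lacks. We would like this message to name two more hard instances. The obstacle is that it has at most $\epsilon n$ bits, whereas a single instance has $n$.

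The next lemma gives a circuit $V$ that accepts at most $2^{n/J}$ times as many instances as there are in a certain hard set, where $J$ is any constant. The set is hard for circuits much larger than $V$. This will bring the cost of a name down to $O(n/J)$ bits, while the message still has about $\frac{\epsilon}{2}(\log J)\,n/J$ bits.

**Lemma 1** *Suppose $R$ has $\epsilon n$ independent solutions. Let $J$ and $C$ be positive integers, and put $d=\lfloor\epsilon n/2J\rfloor$. For infinitely many $n$ there exist*

- *integers $s\ge Jd$ and $N$ with $n+(s+d)m\le N\le n^{O(1)}$,*
- *a circuit $V$ of size at most $N$ and a nonempty set $X\subseteq\{0,1\}^n$,*
- *a distribution $\mu$ on pairs $(x,Y)$ with $Y\subseteq R(x)$ and $|Y|=s+d$,*

*with the following properties.*

*(a) $V$ accepts only pairs $(x,S)$ in which $|x|=n$ and $S$ is an $s$-element subset of $R(x)$. The set $X_V$ of instances occurring in accepted pairs satisfies $|X_V|\le2^{n/J}|X|$.*

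*(b) Under $\mu$, the instance $x$ is uniform on $X$.*

*(c) For every $s$-element set $I\subseteq[s+d]$, $\ \Pr_\mu[V\text{ rejects }(x,Y_I)]\le N^{-C}$.*

*(d) For every $I\subsetneq[s+d]$ and every circuit $A$ of size at most $N^C$, $\ \Pr_\mu[A\text{ extends }(x,Y_I)]\le N^{-C}$.*

**Proof:** Let $n$ be large, and put $s_j=(J+j)d$ for $0\le j\le J$. Thus $s_J\le\epsilon n$. Call $(x,Y)$ a *$j$-pair* if $|x|=n$ and $Y$ is an $s_j$-element subset of $R(x)$.

Choose a polynomial $N_0\ge n+s_Jm$ such that circuits of size $N_0$ can recognize $j$-pairs, and can check whether a string is a solution outside a given list of at most $s_J$ solutions. Put $N_{j+1}=N_j^{2C+3}$. We construct circuits $V_0,\dots,V_J$, where $V_j$ has size at most $N_j$ and accepts only $j$-pairs. The circuit $V_0$ accepts all $0$-pairs.

*Constructing $V_{j+1}$.* A *test* is a condition on $(j+1)$-pairs $(x,Y)$ of one of two forms:

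- "$V_j$ accepts $(x,Y_I)$", where $I\subseteq[s_{j+1}]$ has $s_j$ elements;
- "$A$ does not extend $(x,Y_I)$", where $I\subsetneq[s_{j+1}]$ and $A$ has size at most $N_j^C$.

For a nonempty set $W$ of $(j+1)$-pairs, define a distribution $\mu_W$ as follows. Choose $x$ uniformly among the instances occurring in $W$, and then choose $Y$ uniformly subject to $(x,Y)\in W$.

Start with $W$ equal to the set of all $(j+1)$-pairs. While $W$ is nonempty and some test fails with probability more than $N_j^{-C}$ under $\mu_W$, select such a test and delete all pairs that fail it.

To bound the number of iterations, let $w_x$ be the number of pairs in $W$ with instance $x$, and put
$$\Phi=\sum_{x:\,w_x>0}(1+\ln w_x).$$
Each summand lies between $1$ and $N_0$. Deleting a fraction $f$ of the pairs of $x$ lowers its summand by at least $f$. For $f<1$ this holds because $-\ln(1-f)\ge f$, and for $f=1$ the summand disappears.

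In each iteration these fractions average more than $N_j^{-C}$, so $\Phi$ falls by at least $\Phi/(N_0N_j^C)$. Initially $\Phi\le2^nN_0$, and $\Phi\ge1$ while $W$ is nonempty. Hence there are at most $3N_j^{C+2}$ iterations.

Let $V_{j+1}$ accept the $(j+1)$-pairs that pass all selected tests. It recognizes the final set $W$, and its size is at most $N_{j+1}$.

*$V_J$ accepts some pair for infinitely many $n$.* Unfold the recursion. On $J$-pairs, $V_J$ is a conjunction of conditions "$A$ does not extend $(x,Y_I)$" with $I\subsetneq[s_J]$. Since $J$ is constant, the list of these pairs $(A,I)$ has polynomial size.

Define a finder $D$ whose advice contains these lists for all lengths up to that of its input. On input $(x,Y\setminus\{y\})$ with $|Y|\ge s_J$, it tries every possible position $i$ of $y$ in $Y$. For each listed $(A,I)$ with $i\notin I$, it forms the corresponding candidate for $Y_I$ and runs $A$. If any run gives a solution outside its input, $D$ outputs that solution.

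Suppose a listed $A$ extends $(x,Y_I)$, with output $y'$. If $y'\in Y$, let $i$ be its position, which is not in $I$. Otherwise let $i$ be any position outside $I$. In both cases $D$ succeeds when the $i$-th element of $Y$ is withheld.

Therefore, if $Y$ is $D$-independent and $|Y|\ge\epsilon n$, then $V_J$ accepts $(x,Y_{[s_J]})$. By hypothesis this happens for infinitely many $n$.

*Choosing a level.* Fix such an $n$, and let $X_j$ be the set of instances occurring in pairs accepted by $V_j$. If $X_{j+1}$ is nonempty, its loop stopped because no test failed with probability more than $N_j^{-C}$. In particular $X_j$ is then nonempty. So all the $X_j$ are nonempty, and
$$\prod_{j=0}^{J-1}\frac{|X_j|}{|X_{j+1}|}=\frac{|X_0|}{|X_J|}\le2^n.$$
Choose $j$ with $|X_j|\le2^{n/J}|X_{j+1}|$. Take $s=s_j$, $N=N_j$, $V=V_j$ and $X=X_{j+1}$. Take $\mu=\mu_W$, where $W$ is the set accepted by $V_{j+1}$. Properties (a) and (b) are immediate, and (c) and (d) are the stopping condition of the loop. ∎

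We now hash an instance $x$ to two strings. The first, $h_0(x)$, is nearly uniform, so it can be prescribed in advance. The second, $h_1(x)$, is the short name. A third map $H$ reads the message from a set of solutions.

**Notation:** From here to the end of Section 4, assume $\epsilon\le1$ and fix $J$ with $\epsilon\log J\ge16$. With the objects of Lemma 1, put
$$g=\lceil n/J\rceil,\qquad a=\max\{0,\lfloor\log|X|\rfloor-g\},\qquad\kappa=3g+1,\qquad\delta=3\cdot2^{-g/2}.$$
For large $n$, both $a$ and $2\kappa$ are at most $n$. The *ideal triple* $(x,Y,S)$ has $(x,Y)$ drawn from $\mu$ and $S$ a uniform $s$-element subset of $Y$. We write $U$ for an independent uniform string of $2\kappa$ bits.

**Lemma 2** *For large $n$ there are affine maps $h_0:\{0,1\}^n\to\{0,1\}^a$, $h_1:\{0,1\}^n\to\{0,1\}^\kappa$ and $H:\{0,1\}^{sm}\to\{0,1\}^{2\kappa}$ over $GF(2)$ such that, for the ideal triple:*

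*(i) $h_0(x)$ is $\delta$-close to uniform;*

*(ii) with probability at least $1-\delta$, no $x'\in X_V\setminus\{x\}$ has both $h_0(x')=h_0(x)$ and $h_1(x')=h_1(x)$;*

*(iii) $(x,Y,H(S))$ is $\delta$-close to $(x,Y,U)$.*

**Proof:** Choose the three maps independently and uniformly. We use the leftover hash lemma [HILL99] in the following form. If $Z$ is uniform on at least $2^{b+g}$ strings and $h$ is a random affine map to $b$ bits, then the expected distance of $h(Z)$ from uniform is at most $2^{-g/2}$.

This bounds the expected error in (i), which is zero if $a=0$.

By Lemma 1(a), $\log|X_V|\le a+2g+1$. So the expected error in (ii) is at most $|X_V|2^{-a-\kappa}\le2^{-g}$.

For (iii), we have
$$\log\binom{s+d}{d}\ge d\log J\ge\frac{8n}{J}-\log J\ge2\kappa+g$$
for large $n$. Apply the leftover hash lemma for each $(x,Y)$ and average.

The expected sum of the three errors is at most $\delta$, so some choice of the maps works. ∎

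## 4 From Linear to Superpolynomial Independence

We place a hard instance at every node of a binary tree, and let the solutions revealed at a node name its two children. A satisfying assignment will describe a path from the root to a leaf. Only the name of the root is written in the formula, so the tree can be far larger than the formula.

**Lemma 3** *Suppose some NP relation has $\epsilon n$ independent solutions, and let $b,e$ be positive integers. For infinitely many $M$ there are an integer $L$ with $M^b\le L\le2M^b$ and a distribution on tuples $(F,y_1,\dots,y_L)$, where $F$ is a formula of length at most $M$ and the $y_i$ are assignments, such that:*

*(1) With probability at least $1/2$, all the $y_i$ satisfy $F$ and $y_1<\dots<y_L$.*

*(2) For every $i$ and every circuit $B$ of size at most $M^e$, the probability that $B(F,(y_j)_{j\ne i})$ is a satisfying assignment of $F$ outside $\{y_j:j\ne i\}$ is at most $M^{-e}$.*

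**Proof:** Apply Lemmas 1 and 2 with $C$ a sufficiently large multiple of $b+e$, and take $n$ large. Put $M=N^{c_0}$, for an absolute constant $c_0$ specified below. Let $L=2^\ell$ be the least power of two that is at least $M^b$. Since $N$ is polynomial in $n$, we have $\ell\le n$ and $\delta\le N^{-C}$.

Number the nodes of the complete binary tree with $L$ leaves from $1$ to $2L-1$, so that the children of $u$ are $2u$ and $2u+1$.

*Seeds.* Fix a prime $q$ with $n\le q\le2n$. A *seed* is a $q\times q$ array of bits. Let $p_u$ be the polynomial over $GF(q)$ whose coefficients are the $\ell+1$ binary digits of $u$. Node $u$ reads a seed at the positions $(0,p_u(0)),(1,p_u(1)),\dots$, taking as many bits as it needs, up to $n$. Two distinct nodes share at most $\ell$ positions.

*The experiment.* All random choices below are independent. If the condition on a choice cannot be met, that condition is ignored.

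1. Choose three uniform seeds $\sigma,\tau_0,\tau_1$. Let $\sigma[u]$ be the $a$ bits that $u$ reads from $\sigma$. Let $\tau[u]$ be the $2\kappa$ bits that $u$ reads from $\tau_0$ or $\tau_1$, according to the parity of its depth.
2. For every node $u$ and every $\alpha\in\{0,1\}^a$, draw $P(u,\alpha)$ from $\mu$ conditioned on $h_0(x)=\alpha$. Put $(x_u,Y_u)=P(u,\sigma[u])$.
3. For an internal node put $\beta_u=\tau[u]\oplus\bigl(h_1(x_{2u}),h_1(x_{2u+1})\bigr)$. For a leaf put $\beta_u=\tau[u]$.
4. For every node $u$, every $(s+d)$-element set $Y$ and every $\beta\in\{0,1\}^{2\kappa}$, draw $Q(u,Y,\beta)$ uniformly from the $s$-element subsets $S$ of $Y$ with $H(S)=\beta$. Put $S_u=Q(u,Y_u,\beta_u)$.

*The formula.* Consider a circuit whose input is the $\ell$-bit index of a leaf, followed by a pair $(x'_u,S'_u)$ for each node $u$ on the path to that leaf. It accepts if the following hold at every node $u$ of the path.

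- $V$ accepts $(x'_u,S'_u)$, and $h_0(x'_u)=\sigma[u]$.
- If $u$ is the root, then $h_1(x'_u)=h_1(x_1)$.
- If $u$ is the left (right) child of $p$, then $h_1(x'_u)$ is the left (right) half of $H(S'_p)\oplus\tau[p]$.

The seeds and $h_1(x_1)$ are built into the circuit. Convert it to a formula $F$ by introducing a variable for each gate, so that satisfying assignments correspond bijectively to accepted inputs. Order the variables with the leaf index first. Let $y_i$ be the assignment determined by the $i$-th leaf and the pairs $(x_u,S_u)$ on its path.

The circuit consists of $\ell+1$ copies of $V$, of the hash maps, and of the procedure for reading seeds. So $|F|\le N^{c_0}=M$ for an absolute constant $c_0$.

**Claim 1:** *For every node $v$, the tuple $T_v=(\sigma[v],\beta_v,x_v,Y_v,S_v)$ is $2\delta$-close to $(h_0(x),H(S),x,Y,S)$, where $(x,Y,S)$ is the ideal triple. Also, $(\sigma[v],\beta_v,x_v)$ is $\delta$-close to $(h_0(x),U,x)$.*

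The string $\beta_v$ is uniform and independent of $\sigma$ and $P$. By Lemma 2(i), $(\sigma[v],\beta_v,x_v,Y_v)$ is therefore $\delta$-close to $(h_0(x),U,x,Y)$. By Lemma 2(iii), the latter is $\delta$-close to $(h_0(x),H(S),x,Y)$. Step 4 draws the remaining coordinate from the correct conditional distribution. This proves the claim.

Call $v$ *good* if all of the following hold:

- $h_0(x_v)=\sigma[v]$ and $H(S_v)=\beta_v$;
- $V$ accepts $(x_v,S_v)$;
- no other member of $X_V$ agrees with $x_v$ under both $h_0$ and $h_1$.

By Claim 1, Lemma 1(c) and Lemma 2(ii), a node fails to be good with probability at most $3\delta+N^{-C}\le4N^{-C}$. So all nodes are good except with probability $8LN^{-C}$. In that case every $y_i$ satisfies $F$. The $y_i$ increase because their leaf indices do. This proves (1).

The experiment need not be efficient. To prove (2), we show that a small circuit can nevertheless reconstruct it around any one node.

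**Claim 2:** *For every node $v$ there is a random variable $\omega$, independent of $T_v$, with the following property. For each value of $\omega$, a circuit of size $L^5N^{O(1)}$ computes the three seeds and all pairs $(x_u,S_u)$ with $u\ne v$ from $(\sigma[v],\beta_v,x_v)$. The constant in the exponent is absolute.*

Let $p$ be the parent of $v$. If $v$ is the root, omit all references to $p$. Let $\omega$ consist of

- all seed bits except those forming $\sigma[v]$, $\tau[v]$ and $\tau[p]$,
- the string $\beta_p$,
- the tables $P(u,\cdot)$ and $Q(u,\cdot,\cdot)$ for all $u\ne v$.

Given $\sigma$ and all the tables, $\beta_v$ and $\beta_p$ are translates of $\tau[v]$ and $\tau[p]$, which lie in different seeds. Hence $\beta_v$, $\beta_p$ and the remaining bits of $\tau_0,\tau_1$ are uniform and mutually independent, and they are independent of $\sigma$ and the tables. The tuple $T_v$ is a function of $\sigma[v]$, $\beta_v$ and the tables of $v$. It is therefore independent of $\omega$.

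Fix $\omega$. The input $\sigma[v]$ completes the seed $\sigma$. For $u\ne v$, the string $\sigma[u]$ has at most $\ell$ bits not fixed by $\omega$, so $x_u$ can be looked up in a table with at most $L$ entries. All the instances are now known. Solving the equations of Step 3 for $\tau[v]$ and $\tau[p]$ completes the other two seeds.

It remains to compute the sets $S_u$. For $u\notin\{v,p\}$, the set $S_u$ is determined by $\sigma[u]$, $\tau[u]$ and, if $u$ is internal, $\sigma[2u]$ and $\sigma[2u+1]$. None of $u,2u,2u+1$ is $v$, and $u$ is not $p$. So each of these four strings has at most $\ell$ bits not fixed by $\omega$, and $S_u$ can be looked up in a table with at most $L^4$ entries. Finally, $S_p$ is determined by $\sigma[p]$, because $\beta_p$ is fixed. There are fewer than $2L$ nodes, and each table entry has at most $N$ bits. This proves the claim.

*Proof of (2).* Fix $i$ and $B$, and let $w$ be the $i$-th leaf. Read the output of $B$ as an assignment, which contains one pair $(x',S')$ for each depth. Define the following events.

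- $\mathcal E_v$, for each node $v$: in the list $S'$ at the depth of $v$, the first element outside $S_v$ exists and is a solution of $x_v$.
- $\mathcal E_*$: the first element of the list at the last depth is a solution of $x_w$.

Suppose that all nodes are good and that $B$ outputs a satisfying assignment $y'\notin\{y_j:j\ne i\}$. We show that one of these events occurs.

If every pair on the path of $y'$ equals the corresponding $(x_u,S_u)$, then $y'$ is one of the $y_j$. It must be $y_i$, so $\mathcal E_*$ occurs.

Otherwise let $v$ be the node nearest the root with $(x'_v,S'_v)\ne(x_v,S_v)$. Either $v$ is the root, or its parent $p$ has $H(S'_p)=H(S_p)=\beta_p$. In both cases $F$ forces $h_1(x'_v)=h_1(x_v)$. It also forces $x'_v\in X_V$ and $h_0(x'_v)=\sigma[v]=h_0(x_v)$. Since $v$ is good, $x'_v=x_v$. Thus $S'_v$ and $S_v$ are different $s$-element subsets of $R(x_v)$, and $\mathcal E_v$ occurs.

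To bound $\Pr[\mathcal E_v]$, fix $\omega$ as in Claim 2 and define a circuit $A$ on inputs $(x,S)$ as follows.

- Run the circuit of Claim 2 on $(h_0(x),H(S),x)$.
- Using $(x,S)$ as the pair at $v$, assemble $F$ and the assignments $y_j$ for $j\ne i$.
- Run $B$, and output the first element outside $S$ in the list at the depth of $v$.

Its size is $N^{O(b+e)}$ with an absolute implied constant, and so is at most $N^C$. In the ideal triple $S=Y_I$ for an independent uniform $I$. Hence Lemma 1(d) and Claim 1 give $\Pr[\mathcal E_v\mid\omega]\le N^{-C}+2\delta\le3N^{-C}$.

For $\mathcal E_*$, note that the input of $B$ is determined by the seeds and the pairs at nodes other than $w$. Apply Claim 2 with $v=w$, and feed its circuit $(h_0(x),U,x)$. For each fixed $\omega$ and $U$ we obtain a circuit of size at most $N^C$ that tries to find a solution from $x$ alone. Lemma 1(d) with $I=\emptyset$ and the second part of Claim 1 give $\Pr[\mathcal E_*]\le N^{-C}+\delta$.

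There are $2L$ events in all. So $B$ succeeds with probability at most $8LN^{-C}+6LN^{-C}\le M^{-e}$. ∎

**Theorem 1** *The following are equivalent.*

1. *For some $\epsilon>0$, some NP relation has $\epsilon n$ independent solutions.*
2. *For every $c$, SAT has $n^c$ independent solutions.*

**Proof:** The second statement contains the first. Assume the first, and fix a positive integer $c$ and a finder $D$. Apply Lemma 3 with $b=c$. Choose $e>c$ so large that $D$, on a formula of length at most $M$ and at most $2M^c$ assignments, is computed by a circuit of size $M^e$.

By (2), the probability that $D$ finds a new assignment for at least one choice of the withheld index is at most $LM^{-e}$. This is less than $1/2$ for large $M$. By (1), some outcome therefore gives a $D$-independent set of $L\ge|F|^c$ satisfying assignments. Since $L$ is unbounded, infinitely many formulas arise. ∎

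## 5 A Superpolynomial Lower Bound on Counterexamples

The assignments of Lemma 3 are increasing, so a teacher can hand them out one at a time.

**Theorem 2** *Suppose that for some $\epsilon>0$, some NP relation has $\epsilon n$ independent solutions. Then $LEXMAXSAT\notin\mathcal{PC}[n^c]$ for every $c$. This holds even if the student receives polynomial advice.*

**Proof:** Suppose such a student exists. Choose $b$ so that for large $M$, on formulas of length at most $M$, she finishes with fewer than $M^b$ counterexamples with probability at least $M^{-b}$. Apply Lemma 3 with this $b$ and a sufficiently large $e$.

For an outcome satisfying (1), consider the following teacher. It answers each proposal with the least $y_j$ that is better. If there is none, it gives any legal response.

Call a proposal *new* if it is neither the default solution nor an earlier counterexample. Until the first new proposal, the counterexamples received form an initial segment $\{y_1,\dots,y_t\}$. A student who finishes with fewer than $L$ counterexamples must make a new proposal, because the optimum is at least $y_L$.

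Let $y'$ be the first new proposal, made when the segment has length $t<L$. If $y'$ is one of the $y_j$, let $i$ be its index, and otherwise let $i=L$. In both cases $i>t$ and $y'\notin\{y_j:j\ne i\}$.

Let $B_i$ be the probabilistic circuit that simulates the exchange for at most $M^b$ rounds using $y_1,\dots,y_{i-1}$, and outputs the first new proposal. It gives up if the teacher would need $y_i$. Its size is at most $M^e$ for a suitable $e$.

By the preceding argument, some $B_i$ outputs a satisfying assignment outside $\{y_j:j\ne i\}$ with probability at least $M^{-b}/2L\ge M^{-2b}/4$. Fix its coins so as to preserve this probability. For $e>2b$ and large $M$, this contradicts (2). ∎

The proofs of Theorems 1 and 2 use the relation, the finder and the student only as subroutines. They therefore hold relative to every oracle, when formulas and circuits are allowed oracle gates.

## 6 Sublinear Independence Does Not Suffice Relative to an Oracle

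We now construct a world with any prescribed sublinear number of independent solutions, in which students need only slightly more than linearly many counterexamples. In this world most secrets that are hard at one polynomial time bound become easy at the next. The student proposes the best solution that uses only easy secrets and secrets she has already seen.

The difficulty is that one hard instance has $k$ secrets. The order in which the teacher reveals them can steer the student to further hard instances, as it did in Section 4. The following lemma bounds this effect.

**Notation:** Consider a finite set of *owners*, each of which owns $k\ge1$ *cells*. Let $T_1,T_2,\dots$ be a finite list of sets of at most $t$ cells each, whose last member is empty. Some owners are *locked*. For a set $K$ of cells, $\mathrm{first}(K)$ is the least $i$ such that every cell of $T_i$ with a locked owner belongs to $K$. An *$r$-chain* is a sequence $K_1\subseteq\dots\subseteq K_{r+1}$ whose values $\mathrm{first}(K_i)$ are all distinct.

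**Lemma 4** *Suppose the owners are locked independently, each with probability at most $\gamma$. Let $0<\alpha<1$, and suppose that $\ln(1/\gamma)\ge12k/\alpha+\ln(6tr)$. Then an $r$-chain exists with probability at most $r\exp(-r^{1-\alpha})$.*

**Proof:** The following *exploration* computes $\mathrm{first}(K)$. It keeps a set $\Delta$ of *exposed* owners, initially empty, and scans the list in order.

- If $T_i$ contains a cell outside $K$ whose owner is in $\Delta$, skip $T_i$.
- Otherwise inspect the owners of all cells of $T_i$, and add the locked ones to $\Delta$. Stop if all cells of $T_i$ with locked owners lie in $K$.

Let $\Delta(K)$ be the final set. Every inspected set except the last enlarges $\Delta$, so there are at most $t(|\Delta(K)|+1)$ inspections of owners.

The exploration consults $K$ only at cells owned by members of $\Delta(K)$. In an $r$-chain, $K_{i+1}\setminus K_i$ must therefore contain a cell owned by a member of $\Delta(K_i)$. These cells are distinct, so
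$$r\le k\,\Bigl|\bigcup_{i\in[r]}\Delta(K_i)\Bigr|.\tag{A}$$

*An inequality for every set of times.* Given an $r$-chain and $Q\subseteq[r]$, let $\ell_z(Q)$ be the number of $i\in Q$ with $z\in\Delta(K_i)$. Let $u(Q)$ be the number of owners with $\ell_z(Q)>0$.

If $u(Q)>0$, run the explorations for $i\in Q$ in increasing order and write down a *script*. It consists of $|Q|$ and one record for each exposed owner, in order of first exposure. The record of $z$ gives $\ell=\ell_z(Q)$. For each cell of $z$, it also gives the number of these $\ell$ explorations in which the cell is outside $K_i$. There are at most $(\ell+1)^k$ records with a given $\ell$.

Since the sets $K_i$ increase, a record determines which cells of $z$ are in $K_i$ each time $z$ is exposed. So the explorations can be replayed from the script and the results of the inspections alone. In this way every possible script defines a deterministic procedure for inspecting owners.

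If a script with $u$ records arises from a chain, its procedure finds $u$ distinct locked owners within $tr(u+1)\le2tru$ inspections. For a fixed script this has probability at most
$$\binom{2tru}{u}\gamma^u\le(6tr\gamma)^u\le\exp(-12ku/\alpha).$$

Give each script the weight $\prod(\ell+1)^{-4k}$, where the product is over its records. Since $\sum_{\ell\ge1}(\ell+1)^{-3k}<1/4$, the weights of all scripts sum to at most $r$.

Put $\theta=r^{1-\alpha}$. Take a union bound over the scripts for which $\exp(-12ku/\alpha)$ is at most $\exp(-\theta)$ times the weight. We conclude that, except with probability $r\exp(-\theta)$, every $r$-chain and every $Q\subseteq[r]$ satisfy
$$\frac{12k}{\alpha}\,u(Q)\le\theta+4k\sum_z\ln\bigl(1+\ell_z(Q)\bigr).\tag{B}$$
This is trivially true when $u(Q)=0$.

*No chain satisfies (B) for all $Q$.* Suppose one does. Put $\ell_z=\ell_z([r])$ and
$$f(p)=\sum_z\min\{1,p\ell_z\}.$$
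Choose $p\in[1/r,1]$ to maximize $f(p)/p^\alpha$. Since $f$ is linear on $[0,1/r]$, this is also the maximum over $(0,1]$.

Form $Q$ by including each element of $[r]$ independently with probability $p$. Then
$$\mathbb E\,u(Q)=\sum_z\bigl(1-(1-p)^{\ell_z}\bigr)\ge f(p)/2.$$
For $v\ge0$, the integral $\int_0^1\min\{1,\xi v\}\,d\xi/\xi$ equals $v$ if $v\le1$ and $1+\ln v$ otherwise. In both cases it is at least $\ln(1+v)$. By concavity of the logarithm and the choice of $p$,
$$\mathbb E\sum_z\ln\bigl(1+\ell_z(Q)\bigr)\le\sum_z\ln(1+p\ell_z)\le\int_0^1f(\xi p)\frac{d\xi}{\xi}\le f(p)\int_0^1\xi^{\alpha-1}d\xi=\frac{f(p)}{\alpha}.$$
Taking expectations in (B) gives $2kf(p)/\alpha\le\theta$, so $kf(p)\le\theta/2$. Now (A) gives
$$r\le kf(1)\le kf(p)\,p^{-\alpha}\le\theta r^\alpha/2=r/2,$$
which is a contradiction. ∎

**Theorem 3** *For every function $k(n)=o(n)$ there is an oracle relative to which both of the following hold.*

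1. *Some NP relation has $k(n)$ independent solutions.*
2. *For every $\eta>0$, every NP-optimization problem is in $\mathcal C[n^{1+\eta}]$.*

**Proof:** We may assume that $k(n)$ is a positive integer. Put
$$J(n)=\bigl\lfloor\min\{\log\log n,\sqrt{n/k(n)}\}\bigr\rfloor,\qquad\gamma(n)=2^{-n/2J(n)}.$$
Then $J(n)\to\infty$, and
$$k(n)+\log^2n=o\bigl(\ln(1/\gamma(n))\bigr).\tag{C}$$
The *active* lengths are $n_1,n_2,\dots$, where $n_1$ is large and $n_{i+1}=2^{n_i}$.

*The oracle.* For every string $z$ of active length $n$, make the following independent choices.

- Choose a *rank* $\rho(z)\in\{0,\dots,J(n)\}$, with $\Pr[\rho(z)\ge j]=\gamma(n)^j$ for $j\le J(n)$.
- Choose uniform *secrets* $w(z,i)\in\{0,1\}^n$ for $i\in[k(n)]$.

The triples $(z,i,w(z,i))$ are the *cells* owned by $z$. Their *price* is $n^{2^{\rho(z)}}$. The oracle answers two kinds of query.

A CELL query asks whether a given triple is a cell.

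A HELP query consists of an oracle program $E$, a set $K$ of triples and a number $t\ge2$, padded to length at least $t^2$. The oracle simulates $E$ for $t$ steps on every string $y$ of length at most $t$. In the simulation, HELP queries are answered truthfully. A CELL query is answered positively exactly when the triple is in $K$ or is a cell of price at most $t$. The oracle returns the $y$ on which $E$ outputs the largest value, if any, breaking ties lexicographically. It also returns the transcript of that run. As usual, the answer is read one bit per query.

HELP queries made inside the simulation have parameter at most $\sqrt t$. So the definition is well founded, and an answer with parameter $t$ depends only on the set of cells of price at most $t$. We show that both statements hold with probability 1.

*Independent solutions.* Let $R(z)=\{(i,w(z,i)):i\in[k(n)]\}$ for $z$ of active length $n$, and let $R(z)$ be empty otherwise.

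Fix a large active $n$, and put $S=n^{J(n)}$ and $B=S^2$. The expected number of strings of top rank is $2^{n/2}$. By Chebyshev's inequality there are at least $B$ of them, except with probability $4\cdot2^{-n/2}$. Fix the ranks and $B$ such strings $z_1,\dots,z_B$. Their cells have price greater than $S$, so they affect no HELP query made by a circuit of size $S$.

Fix an oracle circuit $A$ of size at most $S$ and indices $i_1,\dots,i_B$. Condition on all secrets except $w(z_1,i_1),\dots,w(z_B,i_B)$. For each $j\in[B]$, run $A$ on $z_j$ and all its solutions except the $i_j$-th, and test its output. This procedure makes at most $B(S+1)\le2^{n/2}$ equality tests on the unknown secrets. By Lemma 5 in the Appendix, all $B$ runs succeed with probability at most $2^{-nB/3}$.

There are at most $2^B$ circuits and $n^B$ choices of indices. So, except with a further probability of at most $2^{-B}$, every circuit $A$ of size $S$ has some $z_j$ for which the whole set $R(z_j)$ is $A$-independent.

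By the Borel–Cantelli lemma, this holds almost surely for all large active $n$. Since $S$ is superpolynomial, the first statement follows.

*The student.* Fix an optimization problem, given by clocked oracle machines, and a rational $\eta>0$. Let $x$ be an instance of length $N$. Let $E$ be the program that rejects non-solutions of $x$ and outputs the value of each solution. It makes no queries on the default solution. Let $t\ge N$ be a polynomial bound on its running time and on the length of solutions.

The student keeps a set $K$ of cells, initially empty. In each round she does the following.

1. Ask HELP$(E,K,t)$, obtaining a string $y$ and a transcript.
2. Run $E$ on $y$ with the real oracle. If the run departs from the transcript, the first difference is at a cell outside $K$ of price greater than $t$. Add that cell to $K$ and return to Step 1. Call this a *retry*.
3. Otherwise propose $y$. On receiving a counterexample, run $E$ on it and add all the cells it queries to $K$.

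Call a solution *available* if every cell queried in its real run is in $K$ or has price at most $t$. The simulated and real runs of an available solution coincide. A string that reaches Step 3 is itself an available solution. Hence the student always proposes the best available solution, with ties broken lexicographically. Each counterexample becomes available, so her proposals strictly improve.

Call an active length $n$ *critical* if $n\le t<n^{2^{J(n)}}$. Since $n^{2^{J(n)}}\le n^{\log n}<2^n$, there is at most one critical length. Cells of any other active length are either too long for $E$ to query or have price at most $t$.

If there is no critical length, there are no retries and the first proposal is optimal. Otherwise let $n$ be the critical length. Then $\log t\le\log^2n$, so $n\to\infty$ as $N\to\infty$. Put $r=\lfloor N^{1+\eta}\rfloor$.

*The number of counterexamples.* Let $j$ be the largest integer with $n^{2^j}\le t$, so that $0\le j<J(n)$. Call $z\in\{0,1\}^n$ *locked* if $\rho(z)>j$. These are exactly the strings whose cells have price greater than $t$.

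The HELP queries of $E$ have parameter at most $\sqrt t$. At length $n$, their answers therefore involve only strings of rank less than $j$. Condition on all secrets, on the ranks at other lengths, and on $\min\{\rho(z),j\}$ for every $z\in\{0,1\}^n$. This fixes every real run of $E$. The strings of length $n$ are still locked independently, each with probability at most $\gamma(n)$.

List the solutions of $x$ from best to worst, breaking ties lexicographically. Let $T_i$ be the set of cells with owners of length $n$ that are queried in the real run on the $i$-th solution. The last set is empty, and the student's proposal is solution number $\mathrm{first}(K)$. A teacher that forces $r$ counterexamples therefore produces an $r$-chain.

Choose $\alpha>0$ with $(1+\eta)(1-\alpha)>1$. By (C), Lemma 4 applies for all large $N$. So the probability that some teacher forces $r$ counterexamples on some instance of length $N$ is at most $2^Nr\exp(-r^{1-\alpha})$. This is summable in $N$.

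*The running time.* It remains to bound the number of retries. Put $B'=N+r(t+1)$. Condition now on all ranks, and on all secrets except those of the locked strings. This fixes the answers to all HELP queries with parameter at most $t$.

There are at most $2^{B'}$ ways to choose $x$ and a list of at most $r$ replies from the teacher. For each choice, the student is a deterministic procedure making equality tests on the unknown secrets, and each retry confirms a different secret. Up to her $B'$-th retry she makes at most $(B'+2r+1)t\le2^{n/2}$ tests. By Lemma 5, the probability that some choice leads to $B'$ retries is at most $2^{B'}2^{-nB'/3}\le2^{-N}$.

By the Borel–Cantelli lemma, almost surely the student runs in polynomial time and receives at most $N^{1+\eta}$ counterexamples on all but finitely many instances. Optimal solutions for the exceptions can be built into her program. There are countably many problems and rational values of $\eta$, so the second statement holds almost surely. ∎

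**Corollary 1** *Neither Theorem 1 nor Theorem 2 holds relative to every oracle if $\epsilon n$ is replaced by a function $k(n)=o(n)$.*

**Proof:** Relative to the oracle of Theorem 3, the weakened hypothesis holds and the conclusion of Theorem 2 fails. By the relativized Theorem 2, no NP relation has linearly many independent solutions there. So the second statement of Theorem 1 fails as well. ∎

## 7 Conclusion

Against polynomial-size circuits, the number of independent solutions has a gap. Either no NP relation has linearly many, or SAT has more than any polynomial number and $LEXMAXSAT$ needs more than polynomially many counterexamples. The $n^{1-\epsilon}$ independence bound of [RCR90] thus cannot be raised to $\epsilon n$ without answering the other questions of that paper and separating $S^1_2$ from $T^1_2$. Theorem 3 shows that, for relativizing arguments, the gap begins exactly at linear.

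It remains open whether the non-collapse of $PH$ implies the linear bound. Our formulas also have satisfying assignments outside the independent set, and we do not know whether the same hypothesis gives formulas whose entire solution set is superpolynomial and independent. Finally, we do not know whether a linear lower bound on counterexamples, in terms of the input length and without independence, already implies a superpolynomial one.

## Appendix

**Lemma 5** *Let $n\ge6$, and consider a family of independent uniform $n$-bit secrets. Suppose a deterministic procedure adaptively makes at most $2^{n/2}$ tests of the form "is this secret equal to this string?". The probability that it gets a positive answer for at least $B$ different secrets is at most $2^{-nB/3}$.*

**Proof:** Given the earlier answers, a secret that has not yet been confirmed is uniform on at least $2^n-2^{n/2}\ge2^{n-1}$ strings. So each test confirms a new secret with conditional probability at most $2^{1-n}$. There are at most $2^{nB/2}$ choices for the positions of $B$ such tests. The probability is therefore at most $2^{(1-n/2)B}\le2^{-nB/3}$. ∎
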